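# Quasi-Polynomial Relaxed Separation of Facet-Defining Inequalities of the QAP-polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QAP-polytope $\mathrm{QAP}_n$ is the convex hull of the matrices $xx^T$, where $x$ ranges over the vectorized $n\times n$ permutation matrices. Aurora and Tiwary found two obstacles to using its known exponential families of facets. Membership testing is coNP-complete for several of them, and every relaxation satisfying one of them has extension complexity $2^{\Omega(n)}$.

We ask whether these families can be enforced by an algorithm that is free to cut with other valid inequalities. For the Aurora–Mehta and Aurora–Tiwary families the answer is yes. In time $2^{O(\log^3 n)}$, up to a polynomial in the input length, we either cut off a given point or certify that it satisfies every inequality of both families exactly. The method extends to box inequalities with a polylogarithmic parameter. For the three remaining families in full generality, a polynomial-time algorithm of this kind would break Learning with Errors.

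## 1 Introduction

The Quadratic Assignment Problem (QAP) asks for a permutation matrix that minimizes a given quadratic function of its entries. Introducing a variable for every product of two entries turns it into linear optimization over
$$\mathrm{QAP}_n=\mathrm{conv}\{xx^T : x=\mathrm{vec}(P_\sigma),\ \sigma\in S_n\}.$$
Cutting plane methods need classes of valid inequalities for this polytope, together with algorithms that enforce them. Exponential classes of facets were found by Jünger and Kaibel [11,12], Aurora and Mehta [4], and Aurora and Tiwary [5].

The last of these papers also studies the complexity of five families, which we recall in Section 2. It proves that membership testing is coNP-complete for three of them, and that every bounded relaxation satisfying any one of the five has extension complexity $2^{\Omega(n)}$. The two results differ in scope. The second concerns all relaxations at least as strong as the family, while the first concerns only the family itself.

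The difference matters. Clique inequalities for the stable set polytope are NP-hard to separate, but they belong to a larger class that can be handled in polynomial time [10, Chapter 9]. A cutting plane method is just as well served by the larger class. So we ask:

> Given a point $Y$, can one efficiently either find some valid inequality for $\mathrm{QAP}_n$ that $Y$ violates, or certify that $Y$ satisfies a whole family?

We call this *relaxed separation* of the family. The best earlier bound we know for the Aurora–Tiwary family comes from semidefinite programming. Its inequalities linearize $(t-1)(t-2)\geqslant0$, where $t$ is a sum of $m\leqslant n$ binary variables. Kurpisz, Potechin and Wirth [13] gave a sum-of-squares certificate of degree $O(\sqrt m\log m)$ for this polynomial, which leads to time $2^{\widetilde O(\sqrt n)}$. Lee, Prakash, de Wolf and Yuen [14] showed that degree $\Omega(\sqrt m)$ is necessary on the cube, even when a small constant error is allowed.

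We prove the following.

- Relaxed separation of the Aurora–Mehta and Aurora–Tiwary families takes time $2^{O(\log^3n)}$ times a polynomial in the input length. More generally, for all inequalities of *order* at most $B$, as defined in Section 2, the first factor is $2^{O(B^4\log^3(Bn))}$ (Sections 3 and 4).
- In quasi-polynomial time one can compute a lower bound for a QAP instance that is at least as good as the bound given by all inequalities of these two families (Section 4).
- Unless Learning with Errors is easy, none of the other three families has polynomial-time relaxed separation. Under a subexponential version of this assumption, the exponent above must grow polynomially with $B$ (Section 5).

Our algorithm chooses its disjunctions after looking at the point to be separated. It therefore does not correspond to one small extended formulation, and the lower bound of [5] does not apply to it. We do not know whether polynomial time is possible for the two families.

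### 1.1 Relaxed Separation

Separating a superclass of a family is a classical idea. For the Boolean quadric polytope, Letchford and Sørensen [15] do this for the odd bicycle wheel and $(2p+1,2)$-circulant inequalities. We will run the ellipsoid method with routines that may accept points outside the polytope of interest, as in Carr et al. [8]. The following form of [10, Theorem 6.4.1] is what we need.

**Theorem 1 ([10]).** *Suppose we are given a rational linear system and a routine which, on a rational solution of the system, either accepts or returns a violated linear inequality of encoding length at most $\varphi$. Then we can find either an accepted solution, or a set of returned inequalities that makes the system infeasible. The running time, the number of calls and the lengths of their inputs are polynomial in $\varphi$ and the size of the system.*

The accepted points need not form a convex set. Until a point is accepted, the replies are those of a separation oracle for the polyhedron defined by the system and the inequalities returned during the run.

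Several other ideas in our algorithm have earlier sources. The cuts are disjunctive cuts in the sense of Balas [6], and the splitting in Section 3 uses products of equations and variables as in [1]. The analysis alternates between information about an unknown set and information about an unknown vertex. In this it resembles Yannakakis' protocol for cliques and stable sets [18]. Its two kinds of progress are a multiplicative weights update [3] and a decrease in entropy under conditioning, as in global correlation rounding [7].

## 2 Relaxations of $\mathrm{QAP}_n$

Let $Y_{ij,kl}$ be the coordinate that equals $x_{ij}x_{kl}$ at a vertex. We number the families as in [5].

**QAP1** [4]**:** For an integer matrix $c$ and an integer $\beta$,
$$\sum_{ijkl}c_{ij}c_{kl}Y_{ij,kl}-(2\beta-1)\sum_{ij}c_{ij}Y_{ij,ij}+\beta(\beta-1)\geqslant0. \tag{1}$$
This linearizes $(c\cdot x-\beta)(c\cdot x-\beta+1)\geqslant0$. The other four families are facet-defining special cases, in which all unspecified entries of $c$ are zero.

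**QAP2** (Aurora–Mehta [4])**:** $\beta=1$, and $c$ is $1$ on at least three cells and $-1$ on one cell. No two of these cells share a row or a column.

**QAP3** [11]**:** $c$ is $1$ on a box $P\times Q$.

**QAP4** [12]**:** $c$ is $1$ on $P_1\times Q$ and $-1$ on $P_2\times Q$, where $P_1\cap P_2=\emptyset$.

**QAP5** (Aurora–Tiwary [5])**:** $\beta=2$, and $c$ is $1$ on at least seven cells, no two in a row or a column.

The two box families carry conditions on $\beta$ and the sizes of the sets, listed in [5]. We only need that these hold when
$$P=P_1=Q,\qquad |P_2|=1,\qquad 2\leqslant\beta\leqslant|Q|-2,\qquad n\geqslant2|Q|+4. \tag{2}$$
The customary forms of QAP2–QAP5 agree with (1) up to scaling and the valid equations $Y=Y^T$ and $Y_{ij,il}=0$ for $j\neq l$. Our algorithm checks these equations first, so we assume them.

We say that (1) has *order at most $B$* if
$$\max_{ij}|c_{ij}|\leqslant B\qquad\text{and}\qquad\beta+\sum_{ij}\max\{0,-c_{ij}\}\leqslant B.$$
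Thus QAP2 and QAP5 have order $2$, and an inequality of QAP3 has order $\beta$.

It will be convenient to work on a cube $\{0,1\}^N$. Put $y_T=\prod_{i\in T}y_i$, and let $\mathcal P_d$ be the space of functions spanned by the $y_T$ with $|T|\leqslant d$. A *functional of degree $d$* is a linear map $\Lambda:\mathcal P_d\to\mathbb R$, given by the numbers $\Lambda(y_T)$. We use three terms.

- $\Lambda$ is *genuine* if it is a nonnegative combination of the evaluations $\delta_y$ at points of the cube.
- A *cut* for $\Lambda$ is a function $g\in\mathcal P_d$ that is nonnegative on the cube and has $\Lambda(g)<0$.
- $\Lambda$ is *basic* if $0\leqslant\Lambda(y_T)\leqslant\Lambda(y_R)$ whenever $R\subseteq T$.

A functional that is not basic has a cut of the form $y_T$ or $y_R-y_T$. A nonzero basic functional has $\Lambda(1)>0$.

For $S\subseteq[N]$ and $b\in\mathbb Z$, let $t_S=\sum_{j\in S}y_j$ and
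$$f_{S,b}=(t_S-b)(t_S-b+1)=\sum_{\substack{i,j\in S\\ i\ne j}}y_iy_j-2(b-1)t_S+b(b-1). \tag{3}$$
These are the clique inequalities of Padberg [16]. For $i\in S$, checking the two values of $y_i$ gives
$$f_{S,b}=f_{S\setminus i,\,b-1}+2(1-y_i)(b-1-t_{S\setminus i}). \tag{4}$$

Given $Y$ and $B\geqslant2$, take $N=2Bn^2$ variables, standing for $B$ copies of each $x_{ij}$ and of each $1-x_{ij}$. For $g\in\mathcal P_2$, define $\Lambda_Y(g)$ by making this substitution and then replacing $x_{ij}x_{kl}$ by $Y_{ij,kl}$ and $x_{ij}$ by $Y_{ij,ij}$.

A cut for $\Lambda_Y$ gives a valid inequality for $\mathrm{QAP}_n$ that $Y$ violates. Every inequality of order at most $B$ reads $\Lambda_Y(f_{S,b})\geqslant0$ for some $S$ and some $b\leqslant B$. Indeed, let $S$ contain $c_{ij}$ copies of $x_{ij}$ when $c_{ij}>0$, and $-c_{ij}$ copies of $1-x_{ij}$ when $c_{ij}<0$.

In Sections 3 and 4 we assume $2\leqslant B\leqslant N$. The next lemma says that a violation, however small, forces negative correlation among the variables of $S$.

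**Lemma 1.** *Let $\Lambda$ be basic with $\Lambda(1)=1$ and $\Lambda(f_{S,b})<0$, and put $s=\Lambda(t_S)$. Then $b\geqslant2$, $s>1$, $-\Lambda(f_{S,b})\leqslant2bs$, and*
$$\sum_{i,j\in S,\ i\neq j}\Lambda(y_iy_j)<\Big(1-\frac1b\Big)s^2.$$

*Proof.* For $b\leqslant1$ all coefficients in (3) are nonnegative, so $b\geqslant2$. The bound on the violation is immediate from (3). The displayed sum is nonnegative and less than $(b-1)(2s-b)$. Hence $s>b/2\geqslant1$, and the last claim follows from $b(2s-b)\leqslant s^2$. ∎

## 3 An approximate test

In this section we enforce all inequalities $\Lambda(f_{S,b})\geqslant0$ with $b\leqslant B$ up to an error $N^{-B-1}$. The error is removed in Section 4.

### 3.1 Searching for a decomposition

A *scheme* of degree $d$ is a homogeneous rational linear system whose unknowns are a functional $\Lambda'$ of degree $d$ and some further functionals, called *pieces*. The system always includes the requirement that all these functionals be basic. For every $y\in\{0,1\}^N$, it must have a solution in which $\Lambda'=\delta_y$ and all pieces are genuine.

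An *inspector* is a routine that receives a solution with $\Lambda'(1)=1$ and either accepts it or returns a cut for one of the pieces.

The following lemma lets us call inspectors recursively without any growth in the size of the numbers.

**Lemma 2.** *Suppose we are given a scheme of degree $d$, an inspector whose cuts have encoding length at most $\varphi$, and a rational basic functional $\Lambda$ of degree $d$ with $\Lambda(1)=1$. Let $1/\eta$ be a positive integer and let $M=\dim\mathcal P_d$. Then we can find either*

*(a) an accepted solution with $\Lambda'(1)=1$ and $|\Lambda'(y_T)-\Lambda(y_T)|\leqslant2\eta$ for all $T$, or*

*(b) a cut for $\Lambda$ of encoding length $O(M\log(M/\eta))$.*

*Apart from one rounding of $\Lambda$, the running time, the number of calls to the inspector and the lengths of their inputs are polynomial in $\varphi$, $\log(1/\eta)$ and the size of the scheme.*

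*Proof.* Put $a_T=\eta\lfloor\Lambda(y_T)/\eta\rfloor$, and add to the scheme the box
$$\Lambda'(1)=1,\qquad a_T-\eta\leqslant\Lambda'(y_T)\leqslant a_T+2\eta\quad(T\neq\emptyset).$$
Apply Theorem 1. An accepted solution gives (a).

Otherwise the scheme, the returned cuts and the box are inconsistent. Project the cone defined by the scheme and the cuts onto $\Lambda'$. The projection misses the box. It contains every $\delta_y$, because genuine pieces satisfy all cuts. Farkas' lemma and linear programming therefore give a $g\in\mathcal P_d$ that is nonnegative on the cube and has $\Lambda'(g)<0$ throughout the box.

This $g$ is not constant. Scale it so that the absolute values of its nonconstant coefficients sum to $1$. The box allows each nonconstant coordinate of $\Lambda$ to move by $\eta$ in either direction, so $\Lambda(g)<-\eta$. In particular, the constant coefficient $g(0)$ lies in $[0,1)$.

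Round every coefficient up to a multiple of $\eta/M$. This preserves nonnegativity on the cube and raises $\Lambda(g)$ by at most $\eta$, which gives (b). ∎

### 3.2 Splitting and reweighting

Put $\theta=1/(2B)$ and $\gamma=\theta^2/4=1/(16B^2)$. A *weight vector* is a $w\in\mathbb Z^N$ with all $w_i\geqslant1/\gamma$.

The *splitting scheme* for $w$ has degree $2$. Its pieces, also of degree $2$, are $\Lambda_0$ and the functionals $\Lambda_z$ and $\Lambda_{z,i}$ for $1\leqslant z\leqslant\sum_jw_j$ and $i\in[N]$. Its equations are
$$\Lambda'=\sum_{z\geqslant0}\Lambda_z,\qquad\Lambda_0(y_j)=0\quad(j\in[N]),\qquad\Lambda_z=\sum_i\Lambda_{z,i}\quad(z\geqslant1), \tag{5}$$
$$\Lambda_{z,i}(h)=\frac{w_i}{z}\Lambda_z(y_ih),\qquad\Lambda_{z,i}\big((1-y_i)h\big)=0\qquad(h\in\mathcal P_1). \tag{6}$$
For $\Lambda'=\delta_y$, put $z=w\cdot y$ and $\Lambda_z=\delta_y$. If $z\geqslant1$, put $\Lambda_{z,i}=(w_iy_i/z)\delta_y$. Setting all other pieces to zero shows that this is a scheme. Informally, it reveals the weight of $y$ and then reveals one element of $y$, chosen with probability proportional to its weight.

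Fix a solution and a $z\geqslant1$ with $\Lambda_z\neq0$. Write
$$p_i=\Lambda_z(y_i)/\Lambda_z(1),\qquad p_{ij}=\Lambda_z(y_iy_j)/\Lambda_z(1).$$
For each $j$ with $p_j>0$, define
$$\phi_j(i)=\begin{cases}1,&\text{if }i=j\text{ or }p_i=0,\\ \max\{0,\ 1-p_{ij}/(p_ip_j)\},&\text{otherwise,}\end{cases}$$
and a new weight vector $w^{z,j}$ by
$$w^{z,j}_i=\big\lceil w_i\,(1+\theta\phi_j(i))\big\rceil.$$
It increases the weights of the variables that are negatively correlated with $y_j$.

The algorithm does not know which set $S$ is violated. To measure its progress towards $S$, we define for basic $\Lambda$
$$\Phi_{w,S}(\Lambda)=\sum_{j\in S}\Lambda(y_j)\ln\frac{\mathrm e\,\Lambda(w\cdot y)}{w_j\,\Lambda(y_j)},$$
where terms with $\Lambda(y_j)=0$ are zero. The term of $j$ is at least $\Lambda(y_j)$, so $\Phi_{w,S}(\Lambda)\geqslant\Lambda(t_S)$. The function $\Phi_{w,S}$ is positively homogeneous. By the log-sum inequality it is also superadditive, that is, $\Phi_{w,S}(\Lambda_1+\Lambda_2)\geqslant\Phi_{w,S}(\Lambda_1)+\Phi_{w,S}(\Lambda_2)$.

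The next lemma is the main step. As long as $S$ is violated, either splitting or reweighting decreases the potential.

**Lemma 3.** *Consider a solution of the splitting scheme. Let $z\geqslant1$ and $b\leqslant B$, and suppose that $\Lambda_z(f_{S,b})<0$. Put $s=\Lambda_z(t_S)$. Then at least one of the following holds:*

*(i) $\sum_i\Phi_{w,S\setminus i}(\Lambda_{z,i})\leqslant\Phi_{w,S}(\Lambda_z)-\gamma s$;*

*(ii) $\Phi_{w^{z,j},S}(\Lambda_z)\leqslant\Phi_{w,S}(\Lambda_z)-\gamma s$ for some $j$ with $p_j>0$.*

*Proof.* By homogeneity, assume $\Lambda_z(1)=1$. Throughout, $j$ ranges over the elements of $S$ with $p_j>0$.

Equations (5) and (6) give $\Lambda_z((w\cdot y)h)=z\Lambda_z(h)$ for $h\in\mathcal P_1$. Taking $h=1$ and $h=y_j$, we see that
$$\pi_i=\frac{w_ip_i}{z}\qquad\text{and}\qquad\pi^j_i=\frac{w_ip_{ij}}{zp_j}$$
define probability distributions $\pi$ and $\pi^j$ on $[N]$. Let $\sigma_i=p_i/s$ for $i\in S$, which is a distribution on $S$. Put
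$$u_j=\sum_{i\in[N]}\pi_i\phi_j(i),\qquad v_j=\sum_{i\in S}\sigma_i\phi_j(i).$$
By Lemma 1,
$$\sum_j\sigma_jv_j\geqslant1-\frac1{s^2}\sum_{i,j\in S,\ i\neq j}p_{ij}>\frac1b\geqslant2\theta. \tag{7}$$

*Case 1: $\sum_j\sigma_ju_j\geqslant\theta$.* For $i\neq j$ we have $\pi_i\phi_j(i)=\max\{0,\pi_i-\pi^j_i\}$, while $\pi^j_j\geqslant\pi_j$. Hence $u_j=\Delta_j+\pi_j$, where $\Delta_j$ is the total variation distance between $\pi$ and $\pi^j$.

By (6), $\Lambda_{z,i}(y_j)=p_j\pi^j_i$ and $\Lambda_{z,i}(w\cdot y)=z\pi_i$. Therefore
$$\sum_i\Phi_{w,S}(\Lambda_{z,i})=\sum_j\sum_ip_j\pi^j_i\ln\frac{\mathrm e\,z\pi_i}{w_jp_j\pi^j_i}=\Phi_{w,S}(\Lambda_z)-\sum_jp_j\,\mathrm{KL}(\pi^j\|\pi),$$
where KL denotes relative entropy. Deleting $j$ from $S$ in the piece $\Lambda_{z,j}$ removes a further term of value at least $\Lambda_{z,j}(y_j)=\pi_j\geqslant p_j\pi_j$. By Pinsker's inequality, the total decrease is at least
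$$\sum_jp_j(2\Delta_j^2+\pi_j)\geqslant\sum_jp_j(\Delta_j^2+\pi_j^2)\geqslant\frac s2\sum_j\sigma_ju_j^2\geqslant\frac{s\theta^2}2\geqslant\gamma s.$$
So (i) holds.

*Case 2: $\sum_j\sigma_ju_j<\theta$.* By (7), some $j$ has $v_j>u_j+\theta$. Since $\gamma w_i\geqslant1$,
$$w_i(1+\theta\phi_j(i))\leqslant w^{z,j}_i\leqslant w_i(1+\theta\phi_j(i)+\gamma).$$
Consequently $\Lambda_z(w^{z,j}\cdot y)\leqslant z(1+\theta u_j+\gamma)$. Using $x-x^2/2\leqslant\ln(1+x)\leqslant x$ for $x\geqslant0$, we get
$$\Phi_{w^{z,j},S}(\Lambda_z)-\Phi_{w,S}(\Lambda_z)\leqslant s\Big(\theta u_j+\gamma-\theta v_j+\frac{\theta^2}2\Big)\leqslant s\Big(\gamma-\frac{\theta^2}2\Big)=-\gamma s.$$
So (ii) holds. ∎

### 3.3 The recursion

The algorithm works in phases of $K=\lceil2\ln(\mathrm eN^2)/\gamma\rceil$ rounds. Each phase starts from the weights $w^0=(1/\gamma,\dots,1/\gamma)$.

A reweighting multiplies each weight by at most $1+\theta+\gamma\leqslant1+1/B$. So the sum of the weights never exceeds
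$$W=\lceil N\mathrm e^{K/B}/\gamma\rceil=N^{O(B)}.$$
The parameter $\eta\leqslant1/(4W)$ for Lemma 2 will be fixed below. In the following procedure, $r$ counts the remaining phases and $k$ the remaining rounds of the current phase.

**TEST$(\Lambda,r,k,w)$**

1. If $\Lambda$ is not basic, return a corresponding cut. If $\Lambda=0$ or $r=0$, accept. Otherwise scale $\Lambda$ so that $\Lambda(1)=1$.
2. If $k=0$, return the result of TEST$(\Lambda,r-1,K,w^0)$.
3. Apply Lemma 2 to $\Lambda$ and the splitting scheme for $w$. Accept in case (a), and return the cut in case (b). The inspector runs
   - TEST$(\Lambda_{z,i},r,k-1,w)$ for all $z\geqslant1$ and all $i$, and
   - TEST$(\Lambda_z,r,k-1,w^{z,j})$ for all $z\geqslant1$ and all $j$ with $\Lambda_z(y_j)>0$.

   It returns the first cut obtained, and accepts if there is none.

We show that each phase halves the possible violation. Put $\epsilon_r=2B\cdot2^{-r}$ and $\rho=200B^3NW\sqrt\eta$. Define
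$$\Psi^0_{w,S}(\Lambda)=\Lambda(t_S),\qquad\Psi^k_{w,S}(\Lambda)=\min\Big\{\Lambda(t_S),\ \frac{\Phi_{w,S}(\Lambda)}{\gamma k}\Big\}\quad(k\geqslant1).$$
These functions are nonnegative, positively homogeneous and superadditive.

**Lemma 4.** *The following hold for all $S\subseteq[N]$, all $b\leqslant B$, and all calls arising in the recursion.*

*(A) If TEST$(\Lambda,r,K,w^0)$ accepts, then*
$$-\Lambda(f_{S,b})\leqslant\epsilon_r\Lambda(t_S)+rK\rho\,\Lambda(1).$$

*(B) If $r\geqslant1$ and TEST$(\Lambda,r,k,w)$ accepts, then with $D=(r-1)K+k$,*
$$-\Lambda(f_{S,b})\leqslant\epsilon_{r-1}\Psi^k_{w,S}(\Lambda)+D\rho\,\Lambda(1).$$

*Proof.* We use induction on $r$ and then on $k$. In proving either statement we may assume $\Lambda(1)=1$ and $\Lambda(f_{S,b})<0$, so Lemma 1 applies. It gives (A) for $r=0$. Statement (A) for $r-1$ is statement (B) for $(r,0)$.

*From $k-1$ to $k$.* Consider the solution accepted in Step 3. We claim that for every $z$,
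$$-\Lambda_z(f_{S,b})\leqslant\epsilon_{r-1}\Psi^k_{w,S}(\Lambda_z)+(D-1)\rho\,\Lambda_z(1). \tag{8}$$
We may assume $\Lambda_z(f_{S,b})<0$. Then $z\geqslant1$, by Lemma 1 and (5). Write $s=\Lambda_z(t_S)$ and $\Phi=\Phi_{w,S}(\Lambda_z)$, and apply Lemma 3.

If (i) holds, let $b_i=b-1$ for $i\in S$ and $b_i=b$ otherwise. By (4), (5) and (6),
$$\Lambda_z(f_{S,b})=\sum_i\Lambda_{z,i}(f_{S\setminus i,\,b_i}).$$
Apply the induction hypothesis to each term and add. If (ii) holds, apply it to $\Lambda_z$ with the weights $w^{z,j}$. In both cases we obtain
$$-\Lambda_z(f_{S,b})\leqslant\epsilon_{r-1}\min\Big\{s,\ \frac{\Phi-\gamma s}{\gamma(k-1)}\Big\}+(D-1)\rho\,\Lambda_z(1),$$
where the second entry of the minimum is absent if $k=1$.

If $s\leqslant\Phi/(\gamma k)$, this gives (8). Otherwise $k\geqslant2$, since $\Phi\geqslant s$. Moreover $\Phi-\gamma s<\Phi(k-1)/k$, which again gives (8).

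Summing (8) over $z$ and using superadditivity yields
$$-\Lambda'(f_{S,b})\leqslant\epsilon_{r-1}\Psi^k_{w,S}(\Lambda')+(D-1)\rho. \tag{9}$$

It remains to pass from $\Lambda'$ to $\Lambda$, whose coordinates differ by at most $2\eta$. Write $p_j=\Lambda(y_j)$ and $Z=\Lambda(w\cdot y)$. By Lemma 1, $1<Z\leqslant W$, and $Z$ changes by at most $2\eta W\leqslant1/2$. We have
$$\Phi_{w,S}(\Lambda)=\sum_{j\in S}\big(p_j\ln(\mathrm eZ/w_j)-p_j\ln p_j\big).$$
On replacing $\Lambda$ by $\Lambda'$, the first part of a summand grows by at most $2\eta W+2\eta(1+\ln W)\leqslant4\eta W$. The second part grows by at most $\sqrt{2\eta}$, because $|x\ln x-x'\ln x'|\leqslant\sqrt{|x-x'|}$ for $x,x'\in[0,1]$ with $|x-x'|\leqslant1/2$.

Thus $\Phi_{w,S}$ grows by at most $6NW\sqrt\eta$, and $\epsilon_{r-1}\Psi^k_{w,S}$ grows by at most $192B^3NW\sqrt\eta$. By (3), the value of $f_{S,b}$ changes by at most $6N^2\eta$. These two errors sum to at most $\rho$, so (9) implies (B).

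*From (B) with $k=K$ to (A).* Let $s=\Lambda(t_S)>1$. By concavity of the logarithm,
$$\Phi_{w^0,S}(\Lambda)\leqslant\sum_{j\in S}p_j\ln\frac{\mathrm eN}{p_j}\leqslant s\ln\frac{\mathrm eN|S|}{s}\leqslant s\ln(\mathrm eN^2)\leqslant\frac{\gamma Ks}2.$$
Hence $\Psi^K_{w^0,S}(\Lambda)\leqslant s/2$, and (A) follows. ∎

**Theorem 2.** *There is an algorithm that, given a rational functional $\Lambda$ of degree $2$, either returns a cut of encoding length $N^{O(1)}$ or certifies that*
$$\Lambda(f_{S,b})\geqslant-N^{-B-1}\Lambda(1)\qquad\text{for all }S\subseteq[N]\text{ and }b\leqslant B.$$
*Its running time is $2^{O(B^4\log^3N)}$ plus a polynomial in the input length.*

*Proof.* Take $r=\lceil\log_2(4BN^{B+2})\rceil$, and choose an integer $1/\eta=N^{O(B)}$ so that $rK\rho\leqslant N^{-B-1}/2$. Run TEST$(\Lambda,r,K,w^0)$. Since $\Lambda(t_S)\leqslant N\Lambda(1)$ for basic $\Lambda$, correctness follows from Lemma 4(A).

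By Lemma 2, all cuts have length $N^{O(1)}$, and each call makes $N^{O(B)}$ recursive calls on inputs of length $N^{O(B)}$. These bounds are the same at every depth. The depth is $O(rK)=O(B^3\log^2N)$, which gives the running time. ∎

## 4 Relaxed separation

A violation may be exponentially small in the input length, so we cannot remove the error by adding phases. Instead we split off a part of the functional on which the inequality has a short certificate. The remaining part will have so little mass that the error of Theorem 2 is absorbed by a single positive term.

From now on Theorem 2 is a black box, and $\eta$ is a new parameter for Lemma 2.

Let $\widehat\Lambda$ be a rational basic functional of degree $2B$ with $\widehat\Lambda(1)=1$. Let $T^*\subseteq[N]$ have $b+1$ elements, where $2\leqslant b\leqslant B$. Put
$$\tau=\widehat\Lambda(y_{T^*}),\qquad\mathcal L=\{T:\ |T|=b+1,\ \widehat\Lambda(y_T)\leqslant\tau\}.$$
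The *threshold scheme* has degree $2B$. Its pieces, also of degree $2B$, are $\Gamma_0$ and $\Gamma_T$ for $T\in\mathcal L$. Its constraints are
$$\Lambda'=\Gamma_0+\sum_{T\in\mathcal L}\Gamma_T,\qquad\Gamma_0(y_T)=0,\quad\Gamma_T(1)\leqslant\Lambda'(y_T)\quad(T\in\mathcal L), \tag{10}$$
$$\Gamma_{T^*}(1)=\Lambda'(y_{T^*}),\qquad\Gamma_{T^*}\big((1-y_i)h\big)=0\quad(i\in T^*,\ h\in\mathcal P_1). \tag{11}$$
To see that this is a scheme, order $\mathcal L$ with $T^*$ first. Assign $\delta_y$ to the piece of the first $T$ with $y_T=1$, or to $\Gamma_0$ if there is no such $T$.

The inspector runs the algorithm of Theorem 2 on the restriction of every $\Gamma_T$ to $\mathcal P_2$. It also checks that
$$\Gamma_0(h^2)\geqslant-\eta\|h\|^2\qquad\text{for all }h\in\mathcal P_B, \tag{12}$$
where $\|h\|$ is the Euclidean norm of the coefficient vector. This amounts to testing a rational matrix of size $N^{O(B)}$ for positive semidefiniteness.

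If (12) fails, symmetric Gaussian elimination finds a violating $h$. Scale it so that its largest coefficient has absolute value $1$. Then $\Gamma_0(h^2)<-\eta$. Rounding the coefficients of $h^2$ up to multiples of $\eta/\dim\mathcal P_{2B}$ gives a cut for $\Gamma_0$ of length $N^{O(B)}\log(1/\eta)$.

We call the application of Lemma 2 to $\widehat\Lambda$, this scheme and this inspector the *threshold test at $T^*$*.

**Lemma 5.** *Suppose that $T^*$ maximizes $\widehat\Lambda(y_T)$ among the $(b+1)$-subsets $T$ of $S$, and that the threshold test at $T^*$ ends in case (a). Then $\widehat\Lambda(f_{S,b})\geqslant-2N^{6B}\eta$.*

*Proof.* We bound the contributions of the pieces in (10).

By (11) and repeated use of (4),
$$\Gamma_{T^*}(f_{S,b})=\Gamma_{T^*}(f_{S\setminus T^*,\,-1})\geqslant2\Gamma_{T^*}(1)\geqslant2(\tau-2\eta).$$
There are at most $N^{B+1}$ other pieces $\Gamma_T$, and each has $\Gamma_T(1)\leqslant\tau+2\eta$. By Theorem 2, together they contribute at least $-(\tau+2\eta)$. Since $\tau\geqslant0$,
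$$\sum_{T\in\mathcal L}\Gamma_T(f_{S,b})\geqslant-6\eta.$$

Every $(b+1)$-subset of $S$ belongs to $\mathcal L$. As $\Gamma_0$ is basic, it therefore vanishes on
$$\binom{t_S}{j}=\sum_{R\subseteq S,\ |R|=j}y_R\qquad\text{for }b<j\leqslant2B.$$
Let $F(t)=(t-b)(t-b+1)$, and let
$$\ell_k(t)=\sum_{j=k}^b(-1)^{j-k}\binom jk\binom tj\qquad(0\leqslant k\leqslant b)$$
be the Lagrange polynomials for the nodes $0,\dots,b$. The polynomial $F(t)-\sum_kF(k)\ell_k(t)^2$ has degree at most $2b$ and vanishes at these nodes. It is thus a linear combination of the $\binom tj$ with $b<j\leqslant2b$.

We have $0\leqslant F(k)\leqslant B^2$ and $\|\ell_k(t_S)\|^2\leqslant4^B(N+1)^B$. So (12) gives
$$\Gamma_0(f_{S,b})=\sum_kF(k)\,\Gamma_0\big(\ell_k(t_S)^2\big)\geqslant-(B+1)B^24^B(N+1)^B\eta\geqslant-N^{6B}\eta.$$
Finally, passing from $\Lambda'$ to $\widehat\Lambda$ costs at most $6N^2\eta$, and $6+6N^2\leqslant N^{6B}$. ∎

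We can now prove the main result.

**Theorem 3.** *For $B\geqslant2$, relaxed separation of the QAP1 inequalities of order at most $B$ can be done deterministically in time $2^{O(B^4\log^3(Bn))}$ times a polynomial in the encoding length of $Y$. In particular, relaxed separation of QAP2 and QAP5 takes time $2^{O(\log^3n)}$ times a polynomial in that length.*

*Proof.* Let $1/\xi$ be a positive integer. We first give an algorithm that either returns a violated valid inequality of length polynomial in $Bn$ and $\log(1/\xi)$, or certifies that no inequality of order at most $B$ is violated by more than $\xi$.

Check the equations mentioned in Section 2 and form $\Lambda_Y$. Check that $\Lambda_Y$ is basic, which settles all cases with $b\leqslant1$. Check $\Lambda_Y(f_{S,b})\geqslant0$ directly for the $N^{O(B)}$ pairs with $2\leqslant b\leqslant B$ and $|S|\leqslant b$. Any failure gives a cut.

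Next put $\eta=\xi N^{-7B}$ and apply Lemma 2 to $\Lambda_Y$. The scheme has a single piece $\widehat\Lambda$, of degree $2B$, whose restriction to $\mathcal P_2$ is $\Lambda'$. The inspector runs the threshold test on $\widehat\Lambda$ at every $T^*$ with $3\leqslant|T^*|\leqslant B+1$. It returns the first cut obtained, and accepts if there is none.

In case (b) we have a cut for $\Lambda_Y$ of the stated length. In case (a), Lemma 5 applies to every remaining pair $(S,b)$, and
$$\Lambda_Y(f_{S,b})\geqslant-2N^{6B}\eta-6N^2\eta\geqslant-\xi.$$
The two nested applications of Lemma 2 use $(N^B\log(1/\xi))^{O(1)}$ operations and calls to Theorem 2, on inputs whose lengths obey the same bound.

To obtain exact relaxed separation, let $L$ be a common denominator of the entries of $Y$, and take $\xi=1/(2L)$. The left side of (1) is an integer multiple of $1/L$. If it is at least $-\xi$, it is nonnegative. ∎

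The proof uses nothing about permutations. It applies equally to the Boolean quadric polytope and its clique inequalities (3).

We next turn separation into a bound for the optimization problem.

**Corollary 1.** *Let $R$ be defined by $0\leqslant Y\leqslant1$, any explicitly given rational linear constraints valid for $\mathrm{QAP}_n$, and all inequalities of QAP2 and QAP5. Given an integer cost matrix $C$, one can compute an integer $\zeta$ with*
$$\min_{Y\in R}\langle C,Y\rangle\leqslant\zeta\leqslant\min_{Y\in\mathrm{QAP}_n}\langle C,Y\rangle$$
*in time $2^{O(\log^3n)}$ times a polynomial in the input length.*

*Proof.* Let $\|C\|_1$ be the sum of the absolute values of the entries of $C$, and let $\zeta$ be an integer with $|\zeta|\leqslant\|C\|_1+1$.

Suppose that the system describing $R\cap\{\langle C,Y\rangle\leqslant\zeta\}$ is infeasible. Then it has a Farkas certificate with at most $n^4+1$ nonzero multipliers, each of polynomial length. So we can fix a $\xi$, with $\log(1/\xi)$ polynomial in the input length, such that every such system stays infeasible when its constraints are relaxed by $\xi$.

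Apply Theorem 1 to the explicit constraints and $\langle C,Y\rangle\leqslant\zeta$. As the routine, use the algorithm from the proof of Theorem 3 with $B=2$ and this $\xi$. If a point is accepted, the minimum over $R$ is at most $\zeta$. Otherwise the QAP optimum is at least $\zeta+1$.

The first outcome occurs for $\zeta=\|C\|_1$, and the second for $\zeta=-\|C\|_1-1$. Bisection finds a $\zeta$ with the first outcome such that $\zeta-1$ has the second. ∎

## 5 Inequalities of large order

We now show that the restriction on the order is needed. Relaxed separation of a family distinguishes the points of $\mathrm{QAP}_n$ from the points that violate the family.

For QAP2–QAP5, both alternatives have short certificates: a convex combination of vertices, or a violated inequality. Hence this promise problem is neither NP-hard nor coNP-hard under many-one reductions, unless NP = coNP.

We use a lattice assumption instead. The connection between lattice problems and certificates based on second moments goes back to Aharonov and Regev [2]. The closest result we know is due to Del Pia [9], who bases the hardness of 0/1 programming over polytopes of Chvátal rank one on Learning with Errors (LWE) and bounded distance decoding.

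Let $\kappa$ be the dimension, let $q=\kappa^{O(1)}$ be an odd prime, and put $m=\lceil4(\kappa+1)\log_2q\rceil$. The LWE problem is to distinguish between two distributions on pairs $(A,v)\in\mathbb Z_q^{\kappa\times m}\times\mathbb Z_q^m$:

- $A$ and $v$ are uniform and independent;
- $v=A^Ts+e$, where $A$ and $s$ are uniform and $e$ is a random integer error vector.

We assume that $\|e\|_1\leqslant q/4$ with probability $1-o(1)$. This covers $q=\Theta(\kappa^2)$ with rounded Gaussian errors of width $3\sqrt\kappa$. For these parameters, Regev [17] showed that a polynomial-time distinguisher gives a polynomial-time quantum algorithm that approximates the length of a shortest lattice vector within $\widetilde O(\kappa^{5/2})$.

Represent all residues in $\{0,\dots,q-1\}$, and let $a_1,\dots,a_\kappa$ be the rows of $A$. For $u\in\{0,1\}^m$ define
$$h_\ell(u)=\frac{a_\ell\cdot u}{q}\quad(1\leqslant\ell\leqslant\kappa),\qquad h_0(u)=\frac{v\cdot u+(q-1)/2}{q}.$$
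Let $X$ be the set of those $u$ for which all these values are integers.

**Lemma 6.** *If $(A,v)$ is uniform, then with probability $1-o(1)$ some distribution on $X$ has the same moments of degree at most $2$ as the uniform distribution on $\{0,1\}^m$.*

*Proof.* We have $0\notin X$. Two distinct nonzero 0/1 vectors are linearly independent over $\mathbb Z_q$. So the events $u\in X$, for $u\neq0$, are pairwise independent and have probability $q^{-\kappa-1}$.

Put $\mu=2^mq^{-\kappa-1}\geqslant2^{3m/4}$ and $\chi_T(u)=\prod_{i\in T}(1-2u_i)$. The sum $\sum_{u\in X}\chi_T(u)$ has variance at most $\mu$. Its mean is within $1$ of $\mu$ if $T=\emptyset$, and within $1$ of zero otherwise.

By Chebyshev's inequality, with probability $1-O(m^4\mu^{-1/2})$ all these sums with $|T|\leqslant4$ are within $\mu^{3/4}$ of their means. In that event $X\neq\emptyset$, and the averages over $X$ satisfy $|\mathbb E_X\chi_T|\leqslant\varepsilon$ for $1\leqslant|T|\leqslant4$, where $\varepsilon=O(\mu^{-1/4})$.

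If the desired distribution does not exist, a separating hyperplane gives a function $g=\sum_{1\leqslant|T|\leqslant2}g_T\chi_T$ that is positive on $X$ and has $\sum|g_T|=1$. Then $g^2\leqslant g$ on $X$, and so
$$m^{-2}-\varepsilon\leqslant\sum_Tg_T^2-\varepsilon\leqslant\mathbb E_Xg^2\leqslant\mathbb E_Xg\leqslant\varepsilon.$$
This is impossible for large $\kappa$. ∎

**Theorem 4.** *Let $\mathcal F$ be QAP1, QAP3 or QAP4. If a polynomial-time algorithm distinguishes the points of $\mathrm{QAP}_n$ from the points that violate an inequality of $\mathcal F$, then LWE with the above parameters can be solved in polynomial time.*

*Proof.* Put $M=m+1$. Form a list $g_1,\dots,g_J$ of affine functions of $u$, containing $(\kappa+1)q$ copies of each of
$$h_0,\qquad M-h_\ell\ \ (1\leqslant\ell\leqslant\kappa),\qquad u_i\ \text{ and }\ 1-u_i\ \ (1\leqslant i\leqslant m),\qquad\text{the constant }2.$$
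All of these take values in $[0,M]$ on the cube.

Use $N=JM$ variables $y_{j,a}$, arranged in $J$ blocks of size $M$. For each $u$, define a functional of degree $2$ by $\Lambda_u(1)=1$, $\Lambda_u(y_{j,a})=g_j(u)/M$, and
$$\Lambda_u(y_{j,a}y_{j,a'})=\frac{g_j(u)(g_j(u)-1)}{M(M-1)}\quad(a\neq a'),\qquad\Lambda_u(y_{j,a}y_{j',a'})=\frac{g_j(u)g_{j'}(u)}{M^2}\quad(j\neq j').$$
Let $\Lambda$ be the average of $\Lambda_u$ over $\{0,1\}^m$. The coordinates of $\Lambda_u$ are quadratic in $u$, so $\Lambda$ can be computed in polynomial time.

Identify the variables with $[N]$ and put $n=2N+4$. Let $x(y)$ be the matrix of the permutation that exchanges $i$ and $N+i$ for each $i$ with $y_i=0$, and fixes everything else. Its entries are affine functions of $y$. The reduction outputs the point
$$Y_{ij,kl}=\Lambda\big(x_{ij}(y)\,x_{kl}(y)\big).$$

Suppose that $(A,v)$ is uniform. For $u\in X$, the functional $\Lambda_u$ is genuine: independently in each block $j$, set a uniformly random subset of $g_j(u)$ variables to $1$. By Lemma 6, with probability $1-o(1)$ the functional $\Lambda$ is a convex combination of these. In that case $Y\in\mathrm{QAP}_n$.

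Now suppose that $v=A^Ts+e-qd$ over the integers, with $\|e\|_1\leqslant q/4$. Then $|d_i|\leqslant(\kappa+1)q$ for all $i$. For every $u\in\{0,1\}^m$,
$$\lambda(u):=h_0(u)-\sum_\ell s_\ell h_\ell(u)+d\cdot u=\frac{e\cdot u+(q-1)/2}{q}\in(0,1).$$
Select from the list:

- one copy of $h_0$ and one copy of the constant $2$;
- $s_\ell$ copies of $M-h_\ell$ for each $\ell$;
- $|d_i|$ copies of $u_i$ if $d_i>0$, and $|d_i|$ copies of $1-u_i$ if $d_i<0$.

The sum of the selected functions is $t(u)=\beta-1+\lambda(u)$ for an integer $\beta$ that does not depend on $u$. Let $S$ be the union of their blocks. The constant block ensures $2\leqslant t(u)\leqslant|S|-M+2$, so $2\leqslant\beta\leqslant|S|-2$.

By construction, $\Lambda_u(t_S)=t(u)$ and $\Lambda_u(t_S^2)=t(u)^2$. Hence
$$\Lambda(f_{S,\beta})=\mathbb E_u\big[\lambda(u)(\lambda(u)-1)\big]<0.$$
Take $P=P_1=Q=S$ and $P_2=\{n\}$, so that (2) holds. The entries of $x(y)$ sum to $t_S$ on $S\times S$ and vanish on $\{n\}\times S$. The left side of (1) therefore equals $\Lambda(f_{S,\beta})$ for both box inequalities. So $Y$ violates QAP3 and QAP4, and hence also QAP1. ∎

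In this reduction $n=\kappa^{O(1)}$, and the violated inequality of QAP3 has order at most $n$. If LWE requires time $2^{\kappa^{\Omega(1)}}$, it follows that the exponent $B^4\log^3(Bn)$ in Theorem 3 cannot be replaced by $B^{o(1)}\log^{O(1)}n$.
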